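# Simple Structure Identifies the Factors up to a Sharp Threshold, and Varimax Attains It

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thurstone (1947) conjectured that a factor rotation is unique when, in the scatter plot of every pair of factors, nearly all points lie on the two axes. Rohe and Zeng (2020) gave this diagnostic a statistical foundation for mutually independent factors. This paper answers Thurstone's question without a probability model for the loadings. Suppose that any two of the $k$ factors share at most a fraction $\epsilon$ of their nonzero loadings. No fixed $\epsilon>0$ gives uniqueness: for arbitrarily large $k$, there are two such loading matrices with $\epsilon<k^{-2/3}$ that are orthogonal rotations of each other and have no factor in common. The main theorem shows that this example is extremal, including its constant. If $\epsilon\le\theta k^{-2/3}$ with $\theta<1$, then any two such bases of a subspace agree exactly, after reordering and rescaling, in nearly all entries of nearly all columns. This holds for oblique rotations, arbitrary nonzero values, and factors of arbitrary sizes. Principal components with Varimax recover the loadings up to the same exponent when leverages and factor sizes are comparable, and up to the same constant for regular loadings observed without noise. Neither independence nor pure variables are needed.

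---

A factor model determines the column space of its loading matrix $Z\in\mathbb R^{n\times k}$, but it does not determine a basis for that space. Thurstone proposed choosing a basis with many zeros, which he called a *simple structure*, and he asked when such a basis is unique. He listed five rules that "probably constitute sufficient conditions" (Thurstone, 1947, pp. 334–335). He also described how to check them. Plot each pair of columns, and look for two radial streaks, a crowd at the origin, and few points anywhere else. He called a structure *compelling* if all of its diagrams look this way.

Rohe and Zeng (2020) brought this conjecture back to attention. They proved that sparse random variables are leptokurtic and that Varimax (Kaiser, 1958) estimates independent leptokurtic factors. This explains the diagnostic when the factors are mutually independent. However, Thurstone made no such assumption, and plots of pairs cannot check it. His claim was that the diagrams suffice. The following definition makes that claim precise.

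**Definition 1.** Let $Z$ have nonzero columns $z_1,\dots,z_k$, with supports $S_j=\{i:Z_{ij}\ne0\}$ of sizes $n_j$. The matrix $Z$ is **$\epsilon$-compelling** if
$$|S_j\cap S_l|\le\epsilon\min(n_j,n_l)\qquad\text{for all }j\ne l.\tag{1}$$

The left side of (1) counts the points off the axes in the diagram of factors $j$ and $l$. The definition places no restriction on the nonzero values. Factors are compared as follows.

**Definition 2.** Two nonzero vectors $z,z'$ with supports $S,S'$ are **$\zeta$-equal** if, for some $\alpha\ne0$, the vector $z'-\alpha z$ has at most $\zeta|S\cup S'|$ nonzero entries.

Thurstone's question has three regimes.

| Overlap | Two $\epsilon$-compelling bases of one subspace | Result |
|---|---|---|
| $\epsilon<1/(2k-2)$ | are identical up to order and scale | Proposition 3.1 |
| $1/k\le\epsilon\le\theta k^{-2/3}$, with $\theta<1$ | can differ, but all except $o(k)$ factors are $o(1)$-equal | Theorem 4.1 |
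| $\epsilon\ge(1+o(1))k^{-2/3}$ | can have almost no factor in common | Theorem 2.1 |

In the first regime, most rows of every factor are *pure*, meaning that they have one nonzero entry. In the second, every row may have order $k^{1/3}$ nonzero entries. Theorems 4.2 and 4.3 show that Varimax still works there.

Section 1 states the estimator. Section 2 gives the counterexample, and Section 3 explains the exponent $2/3$. Section 4 states the main theorems. Section 5 applies them to Gaussian factor analysis and overlapping blockmodels and compares them with earlier work. All proofs are in the appendices.

**Key Notation:** Throughout, $k\ge2$. Let $\mathscr O(k)$ be the orthogonal matrices and $\mathcal P(k)$ the signed permutation matrices. For a matrix $X$, let $X_i$ be its $i$th row, $\|X\|$ its spectral norm, $\|X\|_F$ its Frobenius norm, $\|X\|_4$ its entrywise $\ell_4$ norm, and $\sigma_j(X)$ its $j$th largest singular value. For a vector $y$, let $y|_S$ be $y$ with the entries outside $S$ set to zero. Primes denote the quantities belonging to a second matrix $Z'$.

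## 1. Varimax with fixed loadings

The data matrix $A\in\mathbb R^{n\times d}$ is a perturbation of a rank $k$ matrix
$$\mathscr A=ZBY^T.$$
This is the mean structure of Rohe and Zeng (2020), but here $Z$ is fixed. The target is the matrix $W$ with columns $w_j=z_j/\|z_j\|$.

**Algorithm.** Input $A$, the dimension $k$, and a trimming level $\ell>0$.

1. **SVD.** Compute the leading $k$ left singular vectors $\widehat U$ of $A$.
2. **Trimming.** Shrink each row of $\widehat U$ that is longer than $\sqrt\ell$ to length $\sqrt\ell$. Call the result $X$.
3. **Varimax.** Let $\widehat R$ be any maximizer over $\mathscr O(k)$ of
$$v(R,X)=\sum_{a=1}^k\Big\{\frac1n\sum_i[XR]_{ia}^4-\Big(\frac1n\sum_i[XR]_{ia}^2\Big)^2\Big\}.$$

Output $\widehat W=X\widehat R$.

When no row is trimmed, this is Rohe and Zeng's `vsp` without centering, up to the factor $\sqrt n$. Its error is the average squared error per factor,
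$$\mathrm{err}(\widehat W)=\min_{P\in\mathcal P(k)}\frac1k\|\widehat W-WP\|_F^2.$$

## 2. Thurstone's rules, projective space, and pairwise independence

> The lines of a three-dimensional projective space can be described by their points or by their planes. Both descriptions are compelling, and each is an orthogonal rotation of the other.

Thurstone's first rule asks for a zero in every row. His second, with the evident correction to its dimension count, asks that the rows vanishing in any one column have rank $k-1$. The other three ask that each diagram have several points on the axes, many at the origin, and few elsewhere.

**Theorem 2.1.** *Let $q$ be a prime power, and put*
$$m=q^2+q+1,\qquad k=(q+1)(q^2+1),\qquad n=(q^2+1)m.$$
*There are matrices $Z,Z'\in\{0,1\}^{n\times k}$ of rank $k$ with the following properties.*

1. *Both satisfy the first two rules. In every diagram of either matrix, each axis has $q^2+q$ nonzero points, exactly one point is off the axes, and all other points are at the origin.*
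2. *Both are $(1/m)$-compelling, where $1/m<k^{-2/3}$ and $k^{2/3}/m\to1$ as $q\to\infty$.*
3. *$Z'=ZR$ for some $R\in\mathscr O(k)$ with $\max|R_{ja}|=1/(q+1)$.*
4. *No column of $Z$ is $\frac12$-equal to a column of $Z'$.*

The smallest case has 35 variables and 15 factors. Each diagram has 22 points at the origin, 6 on each axis, and 1 elsewhere. As $q$ grows, the diagrams become arbitrarily clean, and every axis of one solution becomes nearly perpendicular to every axis of the other.

For general $k$, take the largest prime $q$ that fits and append an identity block. The prime number theorem then gives the last line of the table above.

**Remark 2.1** [Pairwise independence is not enough]. Append zero rows until there are $m^2$ rows, and draw one uniformly. Its entries in $Z$ are pairwise independent Bernoulli$(1/m)$ variables, and so are its entries in $Z'$. These variables are leptokurtic because $m\ge7$. Thus mutual independence cannot be weakened to pairwise independence in the identification assumption of Rohe and Zeng. Moreover, every population diagram here is identical to that of a model which does satisfy their assumption. The example lies in the exceptional set of the generic identifiability theorem of Ribot, Seigal, and Zwiernik (2025).

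## 3. Intuition for the threshold

> Exact uniqueness ends at overlap of order $1/k$. A fourth moment calculation suggests that approximate uniqueness lasts much longer.

**Proposition 3.1.** *Let $Z$ have rank $k$ and let $M$ be invertible. If $Z$ and $ZM$ are $\epsilon$-compelling with $\epsilon<1/(2k-2)$, then $M$ is a permutation matrix times a diagonal matrix. This conclusion can fail when $\epsilon=1/k$.*

Any uniqueness theorem beyond $1/k$ must therefore allow exceptions. To locate the next threshold, let $r_i$ be the number of nonzero entries in row $i$, with average $\bar r$. Then
$$n\bar r^2\le\sum_ir_i^2=\sum_{j,l}|S_j\cap S_l|\le(1+\epsilon k)\,n\bar r,\qquad\text{so}\qquad\bar r\le1+\epsilon k.\tag{2}$$

The rest of this section is heuristic. Suppose that $Z$ is binary, with $m$ ones in each column and $s$ in each row. For a unit vector $x$,
$$(Wx)_i^2=p_i+\phi_i,\qquad p_i=\sum_jW_{ij}^2x_j^2,\qquad\phi_i=\sum_{j\ne l}W_{ij}W_{il}x_jx_l.\tag{3}$$
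Only points off the axes contribute to $\phi$, and Cauchy–Schwarz gives $\|\phi\|^2\le\epsilon s^2/m$. If $x$ is spread over many factors, then $p$ is negligible, so $\|Wx\|_4^4$ is at most about $\epsilon s^2/m$. On the other hand, any unit vector $y$ with $m$ nonzero entries has $\|y\|_4^4\ge1/m$. So a mixture of many factors cannot imitate one factor when $\epsilon s^2<1$. By (2), this roughly holds whenever $\epsilon^3k^2<1$.

This calculation relies on equal values, equal support sizes, and nearly orthogonal columns. It also gives only approximate agreement. The main theorem removes all four limitations.

## 4. The main theorems

> Theorem 4.1 proves Thurstone's conjecture, apart from a vanishing fraction of exceptions, everywhere below the counterexample. Theorems 4.2 and 4.3 show that Varimax finds the structure.

**Theorem 4.1.** *For each $\theta\in(0,1)$ there is a constant $C_\theta$ with the following property. Let $Z\in\mathbb R^{n\times k}$ have rank $k$, let $M$ be any invertible matrix, and put $Z'=ZM$. Suppose that $Z$ and $Z'$ are $\epsilon$-compelling, where*
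$$0<\epsilon\le\theta k^{-2/3}.$$
*Then for every $\zeta\in(0,1)$, the columns of $Z'$ can be reordered so that $z_j$ and $z'_j$ are $\zeta$-equal for all but at most $C_\theta\,k\sqrt\epsilon/\zeta^2$ indices $j$.*

Take $\zeta=\epsilon^{1/6}\le k^{-1/9}$. Then all but a fraction $C_\theta\epsilon^{1/6}$ of the factors agree exactly, after rescaling, outside a fraction $\epsilon^{1/6}$ of their joint support. By Theorem 2.1, the statement is false for $\theta=1$.

Theorem 4.1 counts a loading as nonzero however small it is. Estimation from noisy data needs some control on magnitudes, which the next theorem expresses through the leverages $Z_i(Z^TZ)^{-1}Z_i^T$.

**Theorem 4.2.** *Let $Z$ be $\epsilon$-compelling, let $\mathscr A=ZBY^T$ have rank $k$, and let $A$ be any matrix of the same size. Run the algorithm with $\ell$ at least the largest leverage of $Z$. Put*
$$s=\ell\max_jn_j,\qquad\delta=\frac{\|A-\mathscr A\|}{\sigma_k(\mathscr A)}.$$
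*Then, for an absolute constant $C$,*
$$\mathrm{err}(\widehat W)\le C(\epsilon s^2+s\delta^2).\tag{4}$$

The average leverage is $k/n$. If $\ell=O(k/n)$ and the $n_j$ are comparable, then $s=O(\bar r)$. By (2), the first term of (4) is then $O(\epsilon+\epsilon^3k^2)$, which vanishes whenever $\epsilon k^{2/3}\to0$. No condition on the correlations between the columns of $Z$ is needed. The perturbation $A-\mathscr A$ is arbitrary, so it can include small cross-loadings in place of exact zeros.

For regular loadings, Varimax also attains the constant in the threshold.

**Theorem 4.3.** *Let $A=\mathscr A$ have rank $k$, and omit trimming. Suppose that every $n_j$ equals $m$, that the rows of $W$ have equal lengths, and that for some $L\ge1$,*
$$W_{ij}^2\le L/m\ \text{ for all }i,j,\qquad W^TW\succeq I/L.$$
*If $Z$ is $\epsilon$-compelling with $\epsilon\le\theta k^{-2/3}$ and $\theta<1$, then $\mathrm{err}(\widehat W)\le C_{L,\theta}\,\epsilon^{1/8}$.*

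Both matrices in Theorem 2.1 satisfy these assumptions with $L=2$ and $\theta=1$. They generate the same data $ZZ^T=Z'Z'^T$. Their normalized columns satisfy $\|w_j\pm w'_a\|^2\ge2-2(q+1)/m\ge8/7$, so every estimator has error at least $2/7$ on one of them. In this class, no method tolerates asymptotically more overlap than Varimax.

## 5. Factor models with fixed loadings

> Theorem 4.2 is deterministic, so each application needs only a bound on a spectral norm.

### 5.1 The Gaussian factor model

The classical objection to rotation concerns Gaussian factor scores, whose distribution is rotationally invariant (Anderson and Rubin, 1956). Compelling loadings can be estimated even in that model.

**Corollary 5.1.** *Let $A=ZY^T+\Psi^{1/2}E$, where $Y\in\mathbb R^{d\times k}$ and $E\in\mathbb R^{n\times d}$ have independent standard normal entries, $\Psi$ is diagonal with entries in $[0,\psi]$, and $d\ge4k$. Let $Z,\ell,s$ be as in Theorem 4.2. With probability at least $1-2e^{-d/32}$,*
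$$\mathrm{err}(\widehat W)\le C\Big(\epsilon s^2+\frac{s\psi(1+n/d)}{\sigma_k(Z)^2}\Big).$$

### 5.2 Overlapping Stochastic Blockmodels

Rohe and Zeng treat overlapping blocks by letting each node join each block independently. In the next result, the memberships are fixed and no node needs to be pure.

**Corollary 5.2.** *Let $Z\in\{0,1\}^{n\times k}$ be $\epsilon$-compelling, with at most $r$ ones per row and at most $m$ per column. Let $A$ be symmetric, with independent Bernoulli entries on and above the diagonal and mean $\mathscr A=\rho ZBZ^T$. Suppose that $Z^TZ\succeq(m/L)I$, and that $B$ is symmetric and nonnegative, with row sums at most $L$ and $\sigma_k(B)\ge1/L$. Take $\ell=Lr/m$. With probability at least $1-1/n$,*
$$\mathrm{err}(\widehat W)\le C_L\,r^2\Big(\epsilon+\frac{\log n}{\rho m}\Big).$$

### 5.3 Relationship to other results on rotation

Bernaards and Jennrich (2003) showed that orthomax criteria recover loadings in which every row is pure, which is the case $\epsilon=0$. With cross-loadings, Varimax is generally biased (Fukasaku et al., 2025; Cui et al., 2026). Theorem 4.2 bounds that bias using Thurstone's diagrams. Cui et al. remove the bias with a nonsmooth criterion when each factor has enough pure rows. Bing et al. (2023) obtain optimal rates and algorithmic guarantees for independent leptokurtic factors.

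### 5.4 Dictionary learning

Uniqueness of a sparse basis is known for random coefficients (Spielman, Wang, and Wright, 2012). It is also known under rank or general position conditions on the nonzero values (Reiersøl, 1950; Hillar and Sommer, 2015; Cohen and Gillis, 2019). These results give exact uniqueness and can allow much denser rows. Barak, Kelner, and Steurer (2015) and Awasthi and Vijayaraghavan (2018) allow dependent supports, with moment or randomness assumptions on the values. Theorems 2.1 and 4.1 determine what pairwise overlap guarantees when nothing is assumed about the values.

### 5.5 Design matrices

Condition (1) is close to the definition of a design matrix in Barak, Dvir, Wigderson, and Yehudayoff (2011) and Dvir, Saraf, and Wigderson (2014). Those papers bound the rank of one such matrix by rescaling its rows until its columns are nearly orthogonal. That idea, and the estimate in Lemma B.1(b), come from them. Dvir, Garg, Oliveira, and Solymosi (2016) extend the idea to blocks of columns.

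Theorem 4.1 needs a single scaling that serves two bases and an unknown matching between them. Lemma B.4 constructs it by a variational argument in the style of Lewis (1978) and Forster (2002).

The duality behind Theorem 2.1 is classical. For binary matrices whose columns share at most one row, recovering $Z$ from $ZZ^T$ means recovering a linear hypergraph from its line graph. The comparison of $m$ with $s^2$ is familiar there from the theorem of Deza (1974).

## 6. Discussion

Thurstone's diagrams do identify the factors, provided that the standard for a compelling diagram tightens as factors are added. The fraction of points off the streaks must stay below $k^{-2/3}$. Below that threshold, the pattern of zeros can replace independence as the justification for Varimax.

The results have several limits. As in Rohe and Zeng (2020), they concern the global maximizer of Varimax, and no running time is claimed. The error is averaged over factors, and the constants are not optimized. Finally, Theorem 4.1 allows order $k\sqrt\epsilon$ exceptional factors for fixed $\zeta$, while disjoint copies of the example in Proposition 3.1 force only order $k\epsilon$. The correct order remains open.

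## A. Proofs for Theorem 2.1 and Proposition 3.1

**Proof of Theorem 2.1.** Call the subspaces of $\mathbb F_q^4$ of dimensions one, two, and three *points*, *lines*, and *planes*. There are $k$ points, $n$ lines, and $k$ planes. A line contains $q+1$ points, a point lies on $m$ lines, and a plane contains $m$ points. Two points lie on exactly one line, and two planes meet in exactly one line.

Let $Z$ be the line–point incidence matrix and $Z'$ the line–plane incidence matrix. Taking orthogonal complements exchanges points with planes and permutes the lines. So $Z'$ is $Z$ with its rows and columns reordered, and it suffices to check the first two claims for $Z$.

We have $Z^TZ=(m-1)I+J$, where $J$ is the all-ones matrix. This gives the rank, the counts in the diagrams, and the overlap $1/m$. Each row has $q+1<k$ ones. Also $k^2<m^3$, because $(q+1)^2(q^2+1)\le m^2$ and $q^2+1<m$.

For the second rule, suppose that $x\in\mathbb R^k$ sums to zero on every line missing the point $j$. Any other point lies in a plane missing $j$. The line–point incidence matrix of that plane has Gram matrix $qI+J$, so $x$ vanishes on the plane. Hence $x$ is supported on $\{j\}$, and the rows vanishing in column $j$ have rank $k-1$.

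Let $N$ be the point–plane incidence matrix, and put
$$R=\frac1q\Big(N-\frac J{q+1}\Big).$$
Its entries are $1/(q+1)$ for incident pairs and $-1/(q(q+1))$ otherwise. A line either lies in a given plane or meets it in one point. The corresponding entry of $ZR$ is $1$ in the first case and $0$ in the second, so $ZR=Z'$. Since $N^TN=q^2I+(q+1)J$ and $N^TJ=mJ$,
$$q^2R^TR=q^2I+\Big(q+1-\frac{2m}{q+1}+\frac k{(q+1)^2}\Big)J=q^2I.$$

Finally, at most $q+1$ lines pass through a given point and lie in a given plane. Thus $|S_j\cap S'_a|\le q+1<\frac12|S_j\cup S'_a|$, which proves the last claim. ∎

**Proof of Proposition 3.1.** At most $(k-1)\epsilon n_j<n_j/2$ rows of $S_j$ fail to be pure in $Z$. The same holds in $Z'=ZM$.

Fix $a$. The set $S'_a$ lies in the union of those $S_j$ with $M_{ja}\ne0$, and it contains all their pure rows. So more than half the rows of $S'_a$ are pure in $Z$. More than half are pure in $Z'$, so some row is pure in both. Hence some row of $M$ is supported exactly on $\{a\}$. This holds for every $a$, which proves the first claim.

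For the second, take the signed edge–vertex incidence matrix of the complete graph on $k+1$ vertices. It has rank $k$, and its columns sum to zero. Deleting any one column leaves a $(1/k)$-compelling basis of its column space. Different deletions leave different families of supports. ∎

## B. Proof of Theorem 4.1

The proof uses four lemmas, which are proved in Appendix C. It also uses the polar decomposition. If the $k$ columns of a matrix $W$ lie in a $k$-dimensional subspace and $G=W^TW$, then that subspace has an orthonormal basis $Q$ with $W=QG^{1/2}$. Since $|\sqrt\lambda-1|\le|\lambda-1|$,
$$\|W-Q\|_F\le\|G-I\|_F.\tag{5}$$

Consider at most $k$ nonempty sets $S_j$ satisfying (1). A matrix $W$ is **$s$-flat** on them if its column $w_j$ is supported in $S_j$, each $\|w_j\|\le1$, and $\sum_jn_jW_{ij}^2\le s$ for every row $i$.

**Lemma B.1.** *If $W$ is $s$-flat, then:*

- *(a) $\|(Wx)|_{S_j}-x_jw_j\|\le\sqrt{\epsilon s}\,\|x\|$ for all $x$ and $j$;*
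- *(b) the squares of the off-diagonal entries of $W^TW$ sum to at most $\epsilon sk$;*
- *(c) $W=\bar W+E$, where $\|\bar W\|\le1$ and $\|E\|_F^2\le\epsilon sk$.*

**Lemma B.2.** *Let $T$ be a set of rows on which $\|W_i\|^2\le\mu$. Suppose that any two columns of $W$ are simultaneously nonzero on at most $t$ rows of $T$. Then, for every $k\times k$ matrix $H$,*
$$\sum_{i\in T}\Big(\sum_{j\ne l}W_{ij}W_{il}H_{jl}\Big)^2\le\mu^2t\sum_{j\ne l}H_{jl}^2.$$

The third lemma is a weighted form of the inequality of Corrádi (1969).

**Lemma B.3.** *Let $h\in[0,\infty)^n$ have sum $K$. Suppose that $T_1,\dots,T_b$ satisfy (1), and that $|T_j|\min_{T_j}h\ge s>\epsilon K$ for each $j$. Then $b\le K/(s-\epsilon K)$.*

The last lemma is the key step. A *matching* is a set of pairs $(j,a)$ in which no $j$ and no $a$ is repeated. The vectors $w_j$ and $w'_a$ below are limits of the columns of $Z$ and $Z'$ under a common row scaling. The vector $f_{ja}$ is the direction in which two matched columns differ, magnified to unit length.

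**Lemma B.4.** *Let $Z$ and $Z'=ZM$ have rank $k$ and no zero rows. Let $c>0$, and let $\mathcal E$ be any set of pairs $(j,a)$ for which $z_j,z'_a$ are linearly independent. There exist $h\in[0,\infty)^n$ with sum $(1+2c)k$, a matching $\pi\subset\mathcal E$, and a $k$-dimensional subspace $\mathcal V$ containing unit vectors $w_j$, $w'_a$ for $1\le j,a\le k$ and $f_{ja}$ for $(j,a)\in\pi$, such that the following hold.*

- *(i) For every $i$,*
$$\sum_jw_j(i)^2+c\sum_aw'_a(i)^2+c\sum_{(j,a)\in\pi}f_{ja}(i)^2\le h_i.$$
- *(ii) If $w_j(i)\ne0$, then $i\in S_j$ and $h_i=\min_{S_j}h$. The same holds for $w'_a$ and $S'_a$.*
- *(iii) For $(j,a)\in\pi$, we have $\langle w_j,w'_a\rangle^2\ge\frac34$, $\langle f_{ja},w_j\rangle=0$, and $|\langle f_{ja},w'_a\rangle|\le\frac12$. If $f_{ja}(i)\ne0$, then $i\in S_j\cup S'_a$, and a nontrivial combination of $z_j,z'_a$ vanishes on $\{i':h_{i'}<h_i\}$.*
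- *(iv) Every $(j,a)\in\mathcal E$ with $\langle w_j,w'_a\rangle^2>\frac34$ shares its $j$ or its $a$ with a pair in $\pi$.*

**Proof of Theorem 4.1.** Delete the zero rows, which are the same in $Z$ and $Z'$. Choose $c\in(0,1)$, depending only on $\theta$, such that $\eta=1-(1+3c)\theta^{3/2}>0$. Put
$$K=(1+2c)k,\qquad s=\frac{1-\eta}{\sqrt\epsilon},\qquad\tau=\frac{\epsilon s}c.$$
The hypothesis on $\epsilon$ gives $s\ge(1+3c)\epsilon k$. Implied constants below depend only on $\theta$. In particular, $\tau=O(\sqrt\epsilon)$.

Let $\mathcal E$ be the set of pairs for which $z_j$ and $z'_a$ are not $\zeta$-equal. Such columns are linearly independent, so Lemma B.4 applies.

*Step 1: both bases are nearly orthonormal.* Call $j$ *heavy* if $n_j\min_{S_j}h>s$, and *light* otherwise. Do the same for the indices $a$ of $Z'$. By Lemma B.3, each matrix has at most $K/(s-\epsilon K)=O(k\sqrt\epsilon)$ heavy indices. Replace $w_j$ and $w'_a$ by zero at these indices, and collect the vectors into matrices $W$ and $W'$. Properties (iii) and (iv) will be used only at light indices.

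If $W_{ij}\ne0$, then $n_jh_i\le s$ by (ii). So (i) shows that $W$ is $s$-flat. Likewise, $W'$ is $(s/c)$-flat. By Lemma B.1(b) and (5), $\mathcal V$ has orthonormal bases $Q,Q'$ with
$$\|W-Q\|_F^2+\|W'-Q'\|_F^2=O(k\sqrt\epsilon).\tag{6}$$
Write $Q'=QR$ with $R\in\mathscr O(k)$. Let $\xi_a$ be $\sqrt\tau$ plus the length of column $a$ of $W'-WR$. Let $\xi'_j$ be $\sqrt\tau$ plus the length of column $j$ of $W-W'R^T$. Then
$$\sum_a\xi_a^2+\sum_j\xi_j'^2=O(k\sqrt\epsilon).\tag{7}$$
Lemma B.1(a) gives, for all $j,a$,
$$\big\|w'_a|_{S_j}-R_{ja}w_j\big\|\le\xi_a,\qquad\big\|w_j|_{S'_a}-R_{ja}w'_a\big\|\le\xi'_j.\tag{8}$$

*Step 2: the threshold.* Put $\alpha_{ja}=\|w_j|_{S'_a}\|$. Fix a light $a$, let $T$ be the support of $w'_a$, and let $x$ be column $a$ of $R$.

By (i) and (ii), $h$ equals a constant $\mu>0$ on $T$, with $\|W_i\|^2\le\mu$ there. Since $a$ is light, $|T|\le s/\mu$. Every column of $W$ that does not vanish on $T$ has $n_j\le s/\mu$. So Lemma B.2 applies with $t=\epsilon s/\mu$ and $H=xx^T$. With $p$ and $\phi$ as in the identity (3),
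$$\Big|\sum_{i\in T}\phi_i\Big|\le\sqrt{|T|\mu^2t}\le s\sqrt\epsilon=1-\eta.$$
On the other hand, $\|(Wx)|_T\|\ge1-\xi_a$, so $\sum_{i\in T}(p_i+\phi_i)\ge1-2\xi_a$. Since $T\subset S'_a$,
$$\sum_jR_{ja}^2\alpha_{ja}^2\ge\sum_{i\in T}p_i\ge\eta-2\xi_a.\tag{9}$$

*Step 3: most columns have a nearly parallel partner.* Put $\alpha'_{ja}=\|w'_a|_{S_j}\|$. Restricting both vectors in (8) to $S_j\cap S'_a$ gives
$$\alpha'_{ja}\le|R_{ja}|\alpha_{ja}+\xi_a,\qquad\alpha_{ja}\le|R_{ja}|\alpha'_{ja}+\xi'_j.$$
Therefore $(1-R_{ja}^2)\alpha_{ja}\le\xi_a+\xi'_j$.

Suppose that $a$ is light, $\xi_a\le\eta/10$, and $\max_jR_{ja}^2\le0.99$. Then (9) gives
$$0.8\,\eta\le2\cdot10^4\Big(\xi_a^2+\sum_jR_{ja}^2\xi_j'^2\Big).$$
The rows of $R$ have unit length, so by (7) the right side sums over $a$ to $O(k\sqrt\epsilon)$. Hence there are $O(k\sqrt\epsilon)$ such indices. By (7), there are also only $O(k\sqrt\epsilon)$ indices with $\xi_a>\eta/10$.

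Every other light $a$ has an index $j$ with $R_{ja}^2>0.99$, and distinct $a$ have distinct $j$. Discard the pairs in which $j$ is heavy. This leaves a matching $\pi^*$ of light indices, of size $k-O(k\sqrt\epsilon)$. By (8), its pairs satisfy
$$\langle w_j,w'_a\rangle^2\ge(|R_{ja}|-\xi_a)^2\ge0.89^2>\tfrac34.$$
By (iv), at most $2|\pi|$ pairs of $\pi^*$ lie in $\mathcal E$. All the others are $\zeta$-equal. So it remains to prove that
$$|\pi|=O(k\sqrt\epsilon/\zeta^2).\tag{10}$$

*Step 4: the vectors $f_{ja}$ are flat.* Discard the $O(k\sqrt\epsilon)$ pairs of $\pi$ that have a heavy index. For each remaining pair, put
$$u_{ja}=|S_j\cup S'_a|,\qquad\nu_{ja}=\max\{h_i:f_{ja}(i)\ne0\}.$$
Let $s_1=8s/\zeta^2$. We claim that only $O(k\sqrt\epsilon)$ pairs have $u_{ja}\nu_{ja}>s_1$.

Consider such a pair. By (iii), $w_j$ and $w'_a$ are both nonzero at some row $i_0$. By (ii) and lightness, $u_{ja}h_{i_0}\le2s$, so $h_{i_0}<\nu_{ja}$. By (iii), a nontrivial combination of $z_j$ and $z'_a$ vanishes wherever $h<\nu_{ja}$. Both columns are nonzero at $i_0$, so both coefficients are nonzero. Because $(j,a)\in\mathcal E$, the support of this combination has more than $\zeta u_{ja}$ rows. At least half of them lie in $S_j$, or at least half lie in $S'_a$.

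In the first case, let $T_j$ be the part in $S_j$. Then $|T_j|\ge\zeta n_j/2$, so the sets $T_j$ from different pairs satisfy (1) with $2\epsilon/\zeta$ in place of $\epsilon$. Also,
$$|T_j|\min_{T_j}h\ge\zeta u_{ja}\nu_{ja}/2\ge4s/\zeta.$$
Since $\epsilon K\le s$, Lemma B.3 bounds the number of these pairs by $K\zeta/(2s)=O(k\sqrt\epsilon)$. The second case is the same with the sets $S'_a$. This proves the claim.

Discard these pairs too, and call the rest $\pi_0$. If $(j,a)\in\pi_0$ and $f_{ja}(i)\ne0$, then $u_{ja}h_i\le s_1$. So (i) gives
$$\sum_{(j,a)\in\pi_0}u_{ja}f_{ja}(i)^2\le s_1/c\qquad\text{for every }i.$$
Let $F$ have the columns $f_{ja}$, $(j,a)\in\pi_0$. Split each column into its parts on $S_j$ and on $S'_a\setminus S_j$. This writes $F$ as a sum of two $(s_1/c)$-flat matrices, one on sets $S_j$ and one on sets $S'_a$. By Lemma B.1(c),
$$F=\bar F+E,\qquad\|\bar F\|\le2,\qquad\|E\|_F^2=O(k\sqrt\epsilon/\zeta^2).\tag{11}$$

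*Step 5: there are few such vectors.* The columns of $F$ lie in $\mathcal V$, so
$$F-WQ^T\bar F=QQ^TE+(Q-W)Q^T\bar F.$$
By (6) and (11), each $f_{ja}$ is within a distance $\omega_{ja}$ of some $Wx$ with $\|x\|\le2$, where $\sum\omega_{ja}^2=O(k\sqrt\epsilon/\zeta^2)$. The same holds for $W'$, with distances $\omega'_{ja}$.

By Lemma B.1(a), $f_{ja}|_{S_j}$ is within $\omega_{ja}+2\sqrt\tau$ of the line spanned by $w_j$. Its projection onto that line is zero, by (iii). Similarly, $f_{ja}|_{S'_a}$ is within $\omega'_{ja}+2\sqrt\tau$ of the line spanned by $w'_a$, and its projection has length at most $\frac12$. Therefore
$$1\le\|f_{ja}|_{S_j}\|+\|f_{ja}|_{S'_a}\|\le\tfrac12+\omega_{ja}+\omega'_{ja}+4\sqrt\tau.$$
So $\frac14\le3(\omega_{ja}^2+\omega_{ja}'^2+16\tau)$ for every pair in $\pi_0$. Summing over these at most $k$ pairs gives $|\pi_0|=O(k\sqrt\epsilon/\zeta^2)$. This proves (10) and the theorem. ∎

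## C. Technical proofs

**Proof of Lemma B.1.** For $i\in S_j$, Cauchy–Schwarz and flatness give
$$\Big(\sum_{l\ne j}W_{il}x_l\Big)^2\le s\sum_{l\ne j:\ i\in S_l}\frac{x_l^2}{n_l}.$$
Summing over $i\in S_j$ and using $|S_j\cap S_l|\le\epsilon n_l$ proves (a).

When $x_j=0$, part (a) gives $|\langle w_j,Wx\rangle|\le\sqrt{\epsilon s}\|x\|$. Hence $\sum_{l\ne j}\langle w_j,w_l\rangle^2\le\epsilon s$, which proves (b).

The diagonal entries of $W^TW$ are at most one. So (b) and the Hoffman–Wielandt inequality give $\sum_r(\sigma_r(W)^2-1)_+^2\le\epsilon sk$. Form $\bar W$ by truncating the singular values of $W$ at one. Since $(\sigma-1)_+\le(\sigma^2-1)_+$, this proves (c). ∎

**Proof of Lemma B.2.** By Cauchy–Schwarz, the $i$th term is at most $\mu^2\sum H_{jl}^2$, where the sum runs over $j\ne l$ with $W_{ij}W_{il}\ne0$. Each pair occurs for at most $t$ rows of $T$. ∎

**Proof of Lemma B.3.** Let $y=\sum_j|T_j|^{-1/2}\mathbf 1_{T_j}$. Then $\sum_iy_i\sqrt{h_i}\ge b\sqrt s$ and $\|y\|^2\le b+\epsilon b^2$. Cauchy–Schwarz gives $b^2s\le K(b+\epsilon b^2)$. ∎

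**Proof of Lemma B.4.** Fix an integer $N\ge1$. For $h\in(0,\infty)^n$, put $D=\mathrm{diag}(h_i^{-N/2})$. Let $w_j$ and $w'_a$ be $Dz_j$ and $Dz'_a$ scaled to unit length. For $(j,a)\in\mathcal E$, put
$$\Delta_{ja}=\min_\alpha\|D(z'_a-\alpha z_j)\|^2>0,$$
and let $f_{ja}$ be the minimizing residual scaled to unit length. Then $f_{ja}\perp w_j$, and
$$\frac{\Delta_{ja}}{\|Dz'_a\|^2}=1-\langle w_j,w'_a\rangle^2=\langle f_{ja},w'_a\rangle^2.\tag{12}$$
Minimize the following function jointly over $h$ and over matchings $\pi\subset\mathcal E$:
$$\Phi(h,\pi)=N\sum_ih_i+\sum_j\log\|Dz_j\|^2+2c\sum_a\log\|Dz'_a\|^2+c\sum_{(j,a)\in\pi}\log\frac{4\Delta_{ja}}{\|Dz'_a\|^2}.$$

*A minimizer exists.* There are finitely many matchings, so fix one. Each $a$ occurs in it at most once. After collecting terms, all the logarithms of $\|Dz_j\|^2$, $\|Dz'_a\|^2$, and $\Delta_{ja}$ therefore have positive coefficients. Each is at least $-N\log\max_ih_i$ minus a constant. Thus $\Phi\to\infty$ as $\max_ih_i\to\infty$. If $h$ stays bounded and some $h_i\to0$, then every term is bounded below, and $\log\|Dz_j\|^2\to\infty$ for a $j$ with $Z_{ij}\ne0$. So the sublevel sets are compact.

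*Optimality in $h$.* Applying $h_i\,\partial/\partial h_i$ to the three kinds of logarithm gives $-Nw_j(i)^2$, $-Nw'_a(i)^2$, and $-Nf_{ja}(i)^2$. For the last one, the minimizing $\alpha$ is smooth in $h$, and its variation contributes nothing. So, at a minimizer,
$$h_i=\sum_jw_j(i)^2+2c\sum_aw'_a(i)^2+c\sum_{(j,a)\in\pi}\big(f_{ja}(i)^2-w'_a(i)^2\big).$$
This gives (i) and $\sum_ih_i=(1+2c)k$.

*Optimality in $\pi$.* Removing a pair cannot lower $\Phi$, so the quantity (12) is at most $\frac14$ on $\pi$. This gives the inner product bounds in (iii). Adding a pair cannot lower $\Phi$ either, which gives (iv).

*The limit.* Let $N\to\infty$ along a subsequence on which $\pi$ is constant and on which $h$, the unit vectors, and the orthogonal projection onto the column space of $DZ$ all converge. The limiting projection has rank $k$. Let $\mathcal V$ be its range. The properties proved so far pass to the limit, as do the support inclusions. For (iv), note that a strict inequality in the limit also holds for large $N$.

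For $i,i'\in S_j$, before taking limits,
$$|w_j(i)|\le\Big|\frac{Z_{ij}}{Z_{i'j}}\Big|\Big(\frac{h_{i'}}{h_i}\Big)^{N/2}.$$
This tends to zero if $h_{i'}<h_i$ in the limit. The same holds for $w'_a$, which proves (ii).

Finally, suppose that $z_j,z'_a$ are linearly independent on $\{i':h_{i'}<h_i\}$, for the limiting $h$. Then they are independent on two rows $i_1,i_2$ of that set. So there are fixed numbers $\beta_1,\beta_2$ with $y(i)=\beta_1y(i_1)+\beta_2y(i_2)$ for every $y$ in their span. Before taking limits, $f_{ja}=Dy$ for such a $y$. Hence
$$|f_{ja}(i)|\le\sum_{r=1}^2|\beta_r|\Big(\frac{h_{i_r}}{h_i}\Big)^{N/2}\longrightarrow0.$$
This completes (iii). ∎

## D. Proofs of Theorems 4.2 and 4.3

Here $W$ is again $Z$ with unit columns. Put $G=W^TW$ and $Q=WG^{-1/2}$. For $R\in\mathscr O(k)$, let $g_j=1-\sum_aR_{ja}^4$ and $g(R)=\sum_jg_j$.

**Lemma D.1.** *If $\|X\|\le1$ and $R\in\mathscr O(k)$, then $k\cdot\mathrm{err}(XR)\le8g(R)+2\|X-W\|_F^2$.*

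**Proof.** Row $j$ of $R$ has an entry with $R_{ja}^2\ge1-g_j$. For the rows with $g_j<\frac12$, these entries lie in distinct columns. Place their signs in $P$. Each such row contributes $2-2|R_{ja}|\le2g_j$ to $\|R-P\|_F^2$. Complete $P$ using the unused columns, with signs agreeing with $R$. Each remaining row contributes at most $2\le4g_j$. Thus $\|R-P\|_F^2\le4g(R)$. Now use $XR-WP=X(R-P)+(X-W)P$. ∎

### D.1 Proof of Theorem 4.2

Put $m=\max_jn_j$, $t=\epsilon m$, and $\tau=t\ell=\epsilon s$. The leverages are $\|Q_i\|^2\le\ell$. Each $w_j$ is a unit vector in the column space of $Q$, so $W_{ij}^2\le\ell$, and hence $s\ge1$. The error never exceeds $4$, so we may assume $\tau\le\frac12$.

*Step 1: the principal components are close to a rotation of $W$.* We have $\|W_i\|^4=(Q_iGQ_i^T)^2\le\ell\|Q_iG\|^2$. Applying Cauchy–Schwarz on each $S_j\cap S_l$,
$$\|G-I\|_F^2\le t\sum_i\|W_i\|^4\le\tau\|G\|_F^2=\tau\big(k+\|G-I\|_F^2\big).$$
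By (5), $\|W-Q\|_F^2\le2\tau k$.

Next, Weyl's inequality gives
$$\|(I-\widehat U\widehat U^T)\mathscr A\|\le\|A-\mathscr A\|+\sigma_{k+1}(A)\le2\|A-\mathscr A\|.$$
So all principal angles between the column spaces of $\widehat U$ and $Q$ have sine at most $2\delta$. Hence $\|\widehat UO-Q\|_F^2\le8k\delta^2$ for some $O\in\mathscr O(k)$. Replacing $\widehat U$ by $\widehat UO$ does not change the possible outputs, so take $O=I$. Trimming projects each row onto a ball that contains the corresponding row of $Q$. Therefore $\|X\|\le1$, and
$$\beta^2:=\frac1k\|X-W\|_F^2\le16\delta^2+4\tau.\tag{13}$$

*Step 2: a diagonal approximation.* Equip the symmetric $k\times k$ matrices with the Frobenius inner product. Define linear maps from this space to $\mathbb R^n$ by
$$\mathcal T(H)_i=X_iHX_i^T,\qquad\mathcal T_0(H)=\sum_jH_{jj}b_j,\qquad\text{where }b_j(i)=W_{ij}^2.$$
Let $\bar X$ be $X$ with its entries set to zero wherever $Z$ is zero. Then
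$$(\mathcal T-\mathcal T_0)(H)_i=\langle E^{(i)},H\rangle+\sum_{j\ne l}\bar X_{ij}\bar X_{il}H_{jl},\tag{14}$$
where $E^{(i)}=(X_i^TX_i-\bar X_i^T\bar X_i)+\mathrm{diag}_j(\bar X_{ij}^2-W_{ij}^2)$. The two parts of $E^{(i)}$ occupy disjoint entries, so
$$\|E^{(i)}\|_F^2=\|X_i\|^4-\|\bar X_i\|^4+\sum_j(\bar X_{ij}^2-W_{ij}^2)^2\le2\ell\|X_i-\bar X_i\|^2+4\ell\|\bar X_i-W_i\|^2.$$
This is at most $4\ell\|X_i-W_i\|^2$. So the first map in (14) has Hilbert–Schmidt norm at most $2\beta\sqrt{\ell k}$. By Lemma B.2, the second has operator norm at most $\sqrt{\ell\tau}$. Thus, for every orthogonal projection $\Pi'$ of rank at most $k$,
$$\|(\mathcal T-\mathcal T_0)\Pi'\|_{HS}\le\Delta:=\sqrt{\ell k}\,(2\beta+\sqrt\tau).\tag{15}$$

*Step 3: Varimax chooses a subspace.* For $R\in\mathscr O(k)$ with columns $x_a$, let $\Pi_R$ project onto the span of the orthonormal matrices $x_ax_a^T$. Let $\mathcal C$ subtract the mean from a vector in $\mathbb R^n$. Then
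$$n\,v(R,X)=\|\mathcal C\mathcal T\Pi_R\|_{HS}^2.$$

Now take $R=\widehat R$, and let $\Pi$ project onto the sum of the ranges of $\Pi_R$ and $\Pi_I$. Both $\Pi-\Pi_R$ and $\Pi-\Pi_I$ are orthogonal projections of rank at most $k$. Since $v(R,X)\ge v(I,X)$, Pythagoras gives
$$\|\mathcal C\mathcal T(\Pi-\Pi_R)\|_{HS}\le\|\mathcal C\mathcal T(\Pi-\Pi_I)\|_{HS}.$$
The range of $\Pi-\Pi_I$ consists of matrices with zero diagonal, on which $\mathcal T_0$ vanishes. Applying (15) to each side yields
$$\|\mathcal C\mathcal T_0(\Pi-\Pi_R)\|_{HS}\le2\Delta.\tag{16}$$

*Step 4: the streaks.* Put $\Gamma_{jl}=\sum_aR_{ja}^2R_{la}^2$. This symmetric matrix has unit row sums, and $\sum_{j\ne l}\Gamma_{jl}=g(R)$. The square of the left side of (16) is
$$\sum_{j,l}\langle\mathcal Cb_j,\mathcal Cb_l\rangle(I-\Gamma)_{jl}=\frac12\sum_{j\ne l}\Gamma_{jl}\|b_j-b_l\|^2.$$
Here $\mathcal C$ drops out because each $b_j$ sums to one.

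The entries of $b_j$ on $S_j\cap S_l$ sum to at most $t\ell\le\frac12$. So its entries on $S_j\setminus S_l$ sum to at least $\frac12$, and their squares sum to at least $1/(4m)$. The same holds with $j$ and $l$ exchanged, so $\|b_j-b_l\|^2\ge1/(2m)$. Therefore
$$g(R)\le16m\Delta^2=16ks(2\beta+\sqrt\tau)^2.$$
Lemma D.1, (13), and $s\ge1$ now give (4). ∎

### D.2 Proof of Theorem 4.3

Put $s=km/n=\bar r$, $\tau=\epsilon s$, and $\gamma=\epsilon s^2$. Each row has $\|W_i\|^2=s/m$, so $W$ is $s$-flat. By (2), $\sqrt\gamma\le\sqrt\epsilon+\theta^{3/2}$. The claim is trivial when $\epsilon$ exceeds a constant depending on $\theta$. So we may assume $\gamma\le(1+\theta^3)/2$, and then $\tau\le\sqrt\epsilon\le1$.

Let $\kappa_j=\|w_j\|_4^4$, so that $1/m\le\kappa_j\le L/m$. Fix a unit vector $x$ and use the decomposition (3). We have $\|p\|^2\ge\sum_j\kappa_jx_j^4$. Lemma B.2 gives $\|\phi\|^2\le(\gamma/m)(1-\|x\|_4^4)$. Lemma B.1(a) gives
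$$\langle p,p+\phi\rangle=\sum_jx_j^2\sum_iW_{ij}^2(Wx)_i^2\le\sum_jx_j^2\Big(|x_j|\sqrt{\kappa_j}+\sqrt{L\tau/m}\Big)^2\le\sum_j\kappa_jx_j^4+\frac{3L\sqrt\tau}m.$$
Since $\|Wx\|_4^4=2\langle p,p+\phi\rangle-\|p\|^2+\|\phi\|^2$, it follows that
$$\|Wx\|_4^4\le\sum_j\kappa_jx_j^4+\frac\gamma m\big(1-\|x\|_4^4\big)+\frac{6L\sqrt\tau}m\le\frac{8L}m.\tag{17}$$
Sum the first inequality over the columns of any $R\in\mathscr O(k)$. Using $\kappa_j\ge1/m$,
$$\|WR\|_4^4\le\|W\|_4^4-\frac{1-\gamma}m\,g(R)+\frac{6Lk\sqrt\tau}m.\tag{18}$$

It remains to pass from $W$ to $Q$. Let $H=G^{-1/2}-I$, so that $Q-W=WH$. Since $G\succeq I/L$, we have $\|H\|^2\le L$. By Lemma B.1(b), $\|H\|_F^2\le L\|G-I\|_F^2\le L\tau k$. The last bound in (17), applied by homogeneity to the columns of $HR$, gives
$$\|(Q-W)R\|_4^4\le\frac{8L}m\|H\|^2\|H\|_F^2\le\frac{8L^3\tau k}m.$$
Also $\|WR\|_4^4\le8Lk/m$. By the triangle inequality in $\ell_4$, uniformly in $R$,
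$$\big|\,\|QR\|_4^4-\|WR\|_4^4\,\big|\le C_L\tau^{1/4}k/m.\tag{19}$$

As before, we may take $X=Q$. Its columns are orthonormal, so Varimax maximizes $\|QR\|_4^4$. In particular, $\|Q\widehat R\|_4^4\ge\|Q\|_4^4$. Together with (18) and (19), this gives $(1-\gamma)g(\widehat R)\le C_L\tau^{1/4}k$. Since $\|Q-W\|_F^2\le\tau k$ and $\tau\le\sqrt\epsilon$, Lemma D.1 completes the proof. ∎

## E. Proofs of Corollaries 5.1 and 5.2

**Proof of Corollary 5.1.** Consider an $a\times b$ standard Gaussian matrix with $a\ge b$. Its largest singular value exceeds $\sqrt a+\sqrt b+x$ with probability at most $e^{-x^2/2}$. Its smallest falls below $\sqrt a-\sqrt b-x$ with at most the same probability (Davidson and Szarek, 2001, Theorem II.13).

Take $x=\sqrt d/4$. With the stated probability, $\sigma_k(Y)\ge\sqrt d/4$ and $\|E\|\le\sqrt n+\frac54\sqrt d$. With $\mathscr A=ZY^T$, this gives $\delta^2\le C\psi(1+n/d)/\sigma_k(Z)^2$. Apply Theorem 4.2. ∎

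**Proof of Corollary 5.2.** Every leverage is at most $\|Z_i\|^2L/m\le\ell$, and $s\le Lr$. Also $\sigma_k(\mathscr A)\ge\rho m/L^2$, and every row sum of $\mathscr A$ is at most $\nu=Lr\rho m$.

The matrix Bernstein inequality (Tropp, 2012) applies to a sum of independent centered symmetric $n\times n$ matrices of norm at most one. If the sum of their second moments has norm at most $\nu$, then the norm of their sum exceeds $x$ with probability at most $2n\exp\{-x^2/(2\nu+2x/3)\}$. Apply it to $A-\mathscr A$, with one summand for each entry on or above the diagonal. The sum of second moments is diagonal, with entries at most $\nu$.

We may assume $\rho m\ge\log n$, since otherwise the claim is trivial. Then $\|A-\mathscr A\|^2\le C_Lr\rho m\log n$ with probability at least $1-1/n$. Hence $\delta^2\le C_Lr\log n/(\rho m)$, and Theorem 4.2 gives the result. ∎
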